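# ON THE KERNELS FOR WHICH BANDWIDTH SELECTION IS UNIFORMLY ACCURATE

Claude

*Autonomous unpublished manuscript*

Hall and Marron bounded the rate at which a data-driven bandwidth can approach the minimizer of integrated square error. We determine the kernels for which their bound is attained uniformly over twice differentiable densities. The answer is a convexity condition that *every bounded kernel violates*. When it is violated no selector is uniformly consistent, and the best relative excess error has order $n^{-1/10}$ instead of $n^{-1/5}$. A slightly stronger condition is necessary and sufficient for cross-validation to come within $O_p(\|f\|_\infty/n)$ of the smallest integrated square error, uniformly over all bounded densities.

*Key words and phrases.* Bandwidth, convexity, cross-validation, minimax rate, oracle inequality, unbounded kernel.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent with density $f$. For a kernel $K$, put $K_h(x)=h^{-1}K(x/h)$ and

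$$\hat f_h(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i).$$

Write $\hat h_f$ for the minimizer of $\Delta(h,f)=\int(\hat f_h-f)^2$, and $h_f$ for the minimizer of $M(h,f)=E_f\Delta(h,f)$. The quality of a bandwidth $h$ can be measured by any of

$$\ell(h,f)=|\log(h/\hat h_f)|,\qquad \rho(h,f)=\Delta(h,f)-\Delta(\hat h_f,f),\qquad \bar\rho(h,f)=\frac{\rho(h,f)}{\Delta(\hat h_f,f)}.$$

The cross-validated bandwidth $\hat h_c$ of Rudemo (1982) and Bowman (1984) minimizes

$$CV(h)=\int\hat f_h^2-\frac{2}{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j).$$

Hall (1983) and Stone (1984) proved that $\bar\rho(\hat h_c,f)\to0$. For a fixed smooth density and a smooth kernel, Hall and Marron (1987b) obtained

$$\ell(\hat h_c,f)=O_p(n^{-1/10}),\qquad \bar\rho(\hat h_c,f)=O_p(n^{-1/5}).\tag{1.1}$$

Hall and Marron (1987a) showed that no selector improves on (1.1) over the densities with $|f''|\le B$. Later work carried the lower bound to smoother classes and studied the best constant (see Hall and Marron (1991) and Hall and Johnstone (1992)).

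The matching upper bound in Hall and Marron (1987a) covers only a special finite family of perturbed densities. The reason they give is that the full class contains arbitrarily flat rescalings of a single density. Flat densities are easy to exclude, which suggests a question. Once they are excluded, can the rates (1.1) be attained uniformly, and does the answer depend on the kernel?

It does depend on the kernel, and for every bounded kernel it is negative. A small ripple added to a smooth density can give the risk two separated minima of equal height. The data cannot reveal which is the better one, and a wrong guess costs far more than (1.1) allows. There are kernels for which such ties never occur, and all of them have a pole at the origin. For suitable kernels of this type, cross-validation satisfies a version of (1.1) for every bounded density and every sample size.

Section 2 gives the theorem for twice differentiable densities, and Section 3 relates it to other work. Section 4 removes the smoothness assumption. The proofs occupy the rest of the paper.

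## 2. Main theorem.

Throughout, $K$ is a symmetric probability density with finite variance, locally absolutely continuous away from the origin, and both $K(x)$ and $xK'(x)$ belong to $L^1\cap L^2$. The Gaussian and Epanechnikov kernels qualify, as does every smooth, symmetric, compactly supported density.

We take $n\ge2$ and minimize over $0<h\le\infty$, where $h=\infty$ stands for the zero estimator. With probability one, $\Delta$ and $CV$ are continuous on this range and tend to infinity as $h\to0$. Hence minimizers exist, and any measurable choice may be made. We set $\ell=\infty$ if either bandwidth is infinite.

Let $\kappa$ be the characteristic function of $K$, and put

$$b(t)=\{1-\kappa(t)\}^2 .$$

For $0<\alpha\le1$, call $K$ *$\alpha$-convex* if

$$t^{1+\alpha}b'(t)\ \text{ is nondecreasing on }(0,\infty).\tag{2.1}$$

Equivalently, $b(s^{-1/\alpha})$ is a convex function of $s>0$. The condition becomes weaker as $\alpha$ increases.

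With $\|\cdot\|$ denoting the $L^2$ norm, let $\mathscr F_B$ be the class of twice differentiable densities such that

$$\|f''\|_\infty\le B,\qquad \|f''\|\le B,\qquad \|f\|\ge 1/B .$$

The last inequality excludes flat densities. We say that a loss $\mathcal L$ has *exact order* $r_n$ on a class $\mathscr C$ if

$$\lim_{\lambda\to\infty}\limsup_{n\to\infty}\sup_{f\in\mathscr C}P_f[\mathcal L(\hat h_c,f)>\lambda r_n]=0$$

and, for some $\varepsilon>0$,

$$\liminf_{n\to\infty}\ \inf_{\hat h}\ \sup_{f\in\mathscr C}P_f[\mathcal L(\hat h,f)>\varepsilon r_n]>0 .$$

The infimum is over all measurable functions of the data. Thus cross-validation attains the rate $r_n$, and no selector does better.

THEOREM 2.1. *There is a constant $B_0=B_0(K)$ such that the following hold for every $B\ge B_0$.*

(i) *If $K$ is $1$-convex, then on $\mathscr F_B$ the losses $\ell$ and $\bar\rho$ have exact orders $n^{-1/10}$ and $n^{-1/5}$.*

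(ii) *If $K$ is not $1$-convex, then on $\mathscr F_B$ the losses $\ell$ and $\bar\rho$ have exact orders $1$ and $n^{-1/10}$.*

The next result places the familiar kernels in case (ii), and shows that case (i) occurs.

PROPOSITION 2.2. (i) *A $1$-convex kernel is unbounded in every neighborhood of the origin.*

(ii) *For $\frac12<\alpha\le1$, the variance-gamma density defined by*

$$\kappa(t)=(1+t^2)^{-\alpha/2}\tag{2.2}$$

*satisfies the standing assumptions and is $\alpha$-convex.*

For $\alpha=1$ this is the density of a product of two independent standard normal variables, and its pole is logarithmic. For $\alpha<1$ the pole has order $|x|^{\alpha-1}$.

## 3. Remarks.

REMARK 3.1. The losses $\ell$ and $\bar\rho$ are scale invariant, while dilating $f$ by a factor $c$ divides $\|f''\|_\infty$ by $c^3$. The lower bounds of Theorem 2.1 therefore hold over the class $\{|f''|\le B\}$ for every $B>0$. So the rates in Theorem 2.1 of Hall and Marron (1987a) cannot be attained over that class, even after flat densities are removed, with any symmetric kernel admitted there. This does not conflict with their upper bound, whose proof uses the fact that $M$ has a single nondegenerate minimum on their finite family. Their lower bounds hold with probability approaching one. Ours are proved only with probability bounded away from zero.

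REMARK 3.2. Marron and Wand (1992) found a normal mixture for which $M(\cdot,f)$ has two local minima at certain sample sizes. Stephenson, Frangella, Udell and Broderick (2021) study a similar effect for cross-validation in ridge regression. That tied minimizers force slow rates is a known principle in learning theory (see Lee, Bartlett and Williamson (1998) and Mendelson (2008)). Theorem 2.1 identifies exactly the kernels for which ties can be produced within $\mathscr F_B$ at all large sample sizes.

REMARK 3.3. The pole has a cost at first order. For a fixed smooth density, the efficiency of the kernel (2.2) with $\alpha=1$, relative to the Epanechnikov kernel, is $6/(5\sqrt5)\approx0.54$. Our theorems concern how well the best bandwidth for a given kernel can be found, and do not rank kernels by total error. Savchuk, Hart and Sheather (2010) observed a related conflict between kernels that suit cross-validation and kernels that suit estimation.

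REMARK 3.4. The upper bounds use chaining along a monotone path, followed by peeling. Both devices come from the theory of ordered smoothers (see Kneip (1994) and Bellec and Yang (2019)), and Lemma 6.2 is a density version of Kneip's inequality. The random signs in Section 8 are used as in Ingster (1987) and Bickel and Ritov (1988).

## 4. A wider class of densities.

In absolute terms, the second half of (1.1) says that $\rho(\hat h_c,f)=O_p(1/n)$. No smoothness index appears in this form of the statement, so one may ask whether smoothness is needed at all. Let $\mathscr G$ be the class of all densities bounded by $1$.

THEOREM 4.1. *The following are equivalent.*

(a) *$K$ is $\alpha$-convex for some $\alpha<1$.*

(b) *There is a constant $C=C(K)$ such that, for every bounded density $f$, every $n\ge2$ and every $\lambda>0$,*

$$P_f\Big[\Delta(\hat h_c,f)>\inf_{h}\Delta(h,f)+\lambda\frac{\|f\|_\infty}{n}\Big]\le\frac C\lambda .\tag{4.1}$$

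(c) *Some selector $\hat h$ satisfies $\ \lim_{\lambda\to\infty}\limsup_n\sup_{f\in\mathscr G}P_f[\rho(\hat h,f)>\lambda/n]=0$.*

*When these hold we also have, for every bounded $f$, every $n\ge2$ and $0<y\le1$,*

$$P_f[\ell(\hat h_c,f)>y]\le C\|f\|_\infty h_f/y^2.\tag{4.2}$$

*If $K$ is not $1$-convex, in particular if $K$ is bounded, then $\rho$ has exact order $n^{-1/2}$ on $\mathscr G$.*

Inequality (4.2) says that the relative error of $\hat h_c$ is $O_p(h_f^{1/2})$ for every bounded density. The rate $n^{-1/10}$ is the case $h_f\asymp n^{-1/5}$. For kernels that are $1$-convex but fail (a), we do not determine the exact order on $\mathscr G$.

REMARK 4.1. The closest inequalities known to us are those of Dalelane (2005), Lerasle, Magalhães and Reynaud-Bouret (2016) and Lacour, Massart and Rivoirard (2017). They cover other collections of estimators, and have better tail probabilities than (4.1). Their leading constant is $1+\theta$, and their remainder contains logarithms and blows up as $\theta\to0$. In (4.1) the leading constant is one, there is no logarithm, and the bandwidth is unrestricted. Theorem 4.1 shows that no selector can achieve this with a bounded kernel.

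In Gaussian regression, Bellec and Yang (2019) obtain a remainder of the same parametric size by *averaging* ordered smoothers. Here a single bandwidth suffices, because the kernel supplies the convexity.

## 5. Proofs of Theorems 2.1 and 4.1.

We use the lemmas stated in Section 6, which are proved in the Appendix. Unless otherwise indicated, $c,C,C_1$ are positive constants depending only on $K$. Put $R=\|K\|^2$ and $\psi(t)=t^2b'(t)$, and let $k_2$ be the variance of $K$.

For a bounded density $f$, define $\sigma=\|f\|_\infty/n$ and the spectral measure $\mu(dt)=(2\pi)^{-1}|\int e^{itx}f(x)\,dx|^2\,dt$. Let

$$\beta(h)=\|K_h*f-f\|^2=\int b(ht)\,\mu(dt),\qquad N(h)=\frac R{nh}+\beta(h).$$

Since $M(h,f)=N(h)-n^{-1}\|K_h*f\|^2$ and $\|f\|^2\le\|f\|_\infty$, we have $N-\sigma\le M\le N$. Let $h_0$ minimize $N$, and write

$$N_0=N(h_0),\qquad D(h)=N(h)-N_0 .$$

When $h_0<\infty$ we also use the coordinate $u=\log(h/h_0)$. The function $tb'(t)$ is bounded by Lemma 6.1, so we may differentiate under the integral to get

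$$hN'(h)=\frac{R}{nh}\{w(h)-1\},\qquad w(h)=\frac nR\int|t|^{-1}\psi(h|t|)\,\mu(dt).\tag{5.1}$$

For $x>0$, let $\mathscr E(x)$ be the event that both $\Lambda=\Delta(\cdot,f)$ and $\Lambda=CV$ satisfy

$$\tfrac12D(h)-x\le\Lambda(h)-\Lambda(h_0)\le\tfrac32D(h)+x\qquad\text{for all }h.\tag{5.2}$$

On this event,

$$D(\hat h_c)\le2x,\quad D(\hat h_f)\le2x,\quad \rho(h_0,f)\le x,\quad \rho(\hat h_c,f)\le5x.\tag{5.3}$$

*Upper bounds.* Suppose first that the hypotheses of Lemma 6.3 hold with a constant $\gamma$. Then, for $\lambda>0$ and $0<y\le1$,

$$P_f[\rho(\hat h_c,f)>\lambda\sigma]\le\frac{C}{\gamma\lambda},\qquad P_f[\ell(\hat h_c,f)>y]\le\frac{C\|f\|_\infty h_0}{\gamma^2y^2}.\tag{5.4}$$

For the first inequality take $x=\lambda\sigma/5$ in (6.4). For the second take $x=\gamma Ry^2/(300nh_0)$. By (5.3) and (6.3), on $\mathscr E(x)$ both $\hat h_c$ and $\hat h_f$ then have $|u|<y/2$.

Let $K$ be $\alpha$-convex with $\alpha<1$. By (5.1), $h^{\alpha-1}w(h)$ is positive and nondecreasing. Hence $w(h)\to\infty$ as $h\to\infty$, so $h_0<\infty$ and $w(h_0)=1$. It follows that $w\ge e^{(1-\alpha)u}$ for $u\ge0$, and $w\le e^{(1-\alpha)u}$ for $u\le0$. Thus (6.2) holds with $\gamma=(1-\alpha)/2$, whatever $f$ and $n$ may be. This proves that (a) implies (b).

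If $h_0\le eh_f$, then (5.4) also gives (4.2). If $h_0>eh_f$, then (6.3) and $D(h_f)\le\sigma$ give $\|f\|_\infty h_f\ge\gamma R/36$, and (4.2) is trivial for large $C$. It is clear that (b) implies (c).

Now let $K$ be arbitrary. On $\mathscr G$ we have $N_0\le N(\infty)=\|f\|^2\le1$. Lemma 6.2 with $x=\lambda n^{-1/2}$, together with (5.3), gives $\rho(\hat h_c,f)=O_p(n^{-1/2})$ uniformly.

On $\mathscr F_B$, apply Lemmas 6.2 and 6.4 with $x=\lambda n^{-9/10}$. Together with (5.3) they give, uniformly,

$$\rho(\hat h_c,f)=O_p(n^{-9/10}),\qquad \ell(\hat h_c,f)=O_p(1),\qquad \Delta(\hat h_f,f)/N_0\to_p1.\tag{5.5}$$

Since $N_0\asymp n^{-4/5}$, this proves the upper bounds in Theorem 2.1(ii). Those in Theorem 2.1(i) follow from (5.4), Lemma 6.4 and the last part of (5.5).

*Lower bounds.* The effect of nonconvexity is described by:

LEMMA 5.1. *Suppose $K$ is not $1$-convex. There are $A,c>0$ with the following property. Let $j=j_n$ be even integers with $An^{1/5}\le j\le n/A$. For large $n$ there are $f_+,f_-\in\mathscr G$ such that every selector satisfies*

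$$\max_{f=f_\pm}P_f\big[\ell(\hat h,f)>c,\ \rho(\hat h,f)>cj^{1/2}/n\big]\ge c .$$

*If $j\le2An^{1/5}$, then $f_\pm\in\mathscr F_B$ for some $B=B(K)$.*

The proof is in Section 7. Taking $j\sim An^{1/5}$ and using (5.5) completes the proof of Theorem 2.1(ii). Taking $j\sim n/A$ completes the last assertion of Theorem 4.1. Convex kernels are handled by:

LEMMA 5.2. *Suppose $K$ is $1$-convex. Let $\eta=1$, or let $0<\eta<1$ be such that $K$ is not $(1-\eta)$-convex. There are $B,\varepsilon>0$, depending on $K$ and $\eta$, such that for large $n$ every selector satisfies*

$$\sup_{f\in\mathscr F_B\cap\mathscr G}P_f\big[\ell(\hat h,f)>\varepsilon n^{-1/10},\ \rho(\hat h,f)>1/(\eta n)\big]\ge c .$$

*The constant $c>0$ does not depend on $\eta$.*

The proof is in Section 8. The case $\eta=1$, with (5.5), completes the proof of Theorem 2.1(i).

Finally, suppose that (a) fails. If $K$ is not $1$-convex, Lemma 5.1 rules out (c). If $K$ is $1$-convex, Lemma 5.2 applies with arbitrarily small $\eta$, and again rules out (c). So (c) implies (a). □

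## 6. Statement of auxiliary lemmas.

LEMMA 6.1. *The function $\kappa$ is twice continuously differentiable, and for $t>0$,*

$$1-\kappa(t)\asymp\min(1,t^2),\qquad |t\kappa'(t)|+\int_0^t|\kappa'|\le C\{1-\kappa(t)\}.\tag{6.1}$$

*As $t\downarrow0$, $\psi(t)\sim k_2^2t^5$ and $\psi'(t)\sim5k_2^2t^4$. If $K$ is $1$-convex, then $\psi>0$ and $\kappa'<0$ on $(0,\infty)$.*

LEMMA 6.2. *For every bounded density and every $x>0$,*

$$1-P_f[\mathscr E(x)]\le C\sigma\Big(\frac{N_0}{x^2}+\frac1x\Big),\qquad E_f\{\Delta(h_0,f)-N_0\}^2\le C\sigma(N_0+\sigma).$$

LEMMA 6.3. *Let $K$ be $1$-convex and $f$ bounded. Suppose that $h_0<\infty$ and that, for some $0<\gamma\le1$,*

$$|w(h)-1|\ge\gamma\min(1,|u|)\qquad\text{for all }0<h<\infty.\tag{6.2}$$

*Then, for all $h$ and all $x>0$,*

$$D(h)\ge\frac{\gamma R\min(1,u^2)}{36\,n\min(h,h_0)},\tag{6.3}$$

$$1-P_f[\mathscr E(x)]\le C\sigma/(\gamma x).\tag{6.4}$$

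LEMMA 6.4. *The following hold uniformly over $\mathscr F_B$ for large $n$, with constants depending on $K$ and $B$. The norm $\|f\|_\infty$ is bounded, $N_0\asymp n^{-4/5}$, and $D(h)\le N_0$ implies $h\asymp n^{-1/5}$. If $K$ is $1$-convex, then (6.2) holds with a fixed $\gamma>0$.*

## 7. Proof of Lemma 5.1.

We begin with a construction that is also used in Section 8. Let

$$e_0(x)=\frac{1-\cos x}{\pi x^2},\qquad e_j(x)=(6\pi)^{1/2}\cos(jx)\,e_0(x),\quad j=2,4,\dots .$$

The density $e_0$ has characteristic function $(1-|t|)_+$, and satisfies $e_0\le1/(2\pi)$ and $\|e_0\|>1/4$. For even $j,k\ge2$,

$$\int e_j=0,\qquad\|e_j\|=1,\qquad\int e_je_k/e_0=3\pi\delta_{jk}.\tag{7.1}$$

The spectral measure $\mu_j$ of $e_j$ is carried by $\{t:||t|-j|<1\}$, and these sets are disjoint. A density $g=e_0+\sum a_je_j$ therefore has $\|g\|>1/4$ and spectral measure $\mu_0+\sum a_j^2\mu_j$.

Write $\nu(\varphi)=n^{-1}\sum_i\{\varphi(X_i)-E\varphi(X_i)\}$. Under $P_g$,

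$$\langle\hat f_h,e_j\rangle=a_j\int\kappa(ht)\,\mu_j(dt)+\nu(K_h*e_j).\tag{7.2}$$

Because $t\kappa'(t)$ is bounded, the integral in (7.2) equals $\kappa(hj)+O(1/j)$ uniformly in $h$. The same holds with $b$ in place of $\kappa$. We shall also use the Cauchy–Schwarz inequality in the form

$$P[\mathscr A]\ge Q[\mathscr A]^2\big/E_P(dQ/dP)^2.\tag{7.3}$$

*Step 1: the limiting risk.* Put $\phi(s)=b(1/s)$ and $\phi(0)=1$. This function is continuous on $[0,\infty)$, takes values in $(0,4]$, and tends to $0$ at infinity. It is not convex, so at some $s_*>0$ it lies strictly above one of its chords. Consequently $s_*$ does not minimize

$$H_z(s)=s+z\phi(s)$$

for any $z\ge0$. The minimizer of $H_0$ is $0$. For a sufficiently large $z_1$, all minimizers of $H_{z_1}$ exceed $s_*$.

By compactness there is $0<\delta<s_*$ such that the sets

$$T_z=\{s:H_z(s)\le\min H_z+\delta\},\qquad0\le z\le z_1,$$

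all avoid $[s_*-\delta,s_*+\delta]$, with $T_0$ to the left of this interval and $T_{z_1}$ to the right. If $s,s'\in T_z$ and $s<s_*<s'$, then $z\{\phi(s)-\phi(s')\}\ge s'-s-\delta\ge\delta$. Since $\kappa(1/s)=1-\phi(s)^{1/2}$, this gives

$$z\ge\delta/4,\qquad\kappa(1/s')-\kappa(1/s)\ge\delta'\equiv\delta/(4z_1).\tag{7.4}$$

*Step 2: an exact tie.* Let $g_z=e_0+(zRj/n)^{1/2}e_j$ for $0\le z\le z_1$. If $A$ is large, then $|g_z/e_0-1|\le1/4$. Put $s=1/(hj)$, and let $\tilde H_z(s)=nN(h)/(Rj)$, with $N$ computed under $g_z$. Then

$$\tilde H_z(s)=H_z(s)+O(1/j)+\zeta(s),\qquad0\le\zeta(s)\le CA^{-5}s^{-4},$$

where $\zeta$ is the contribution of $\mu_0$.

Choose $s_0>0$ so that $\min_{s\ge s_0}H_z\le\min H_z+\delta/8$ for all $z\le z_1$. Then take $A$ so large that

$$\tilde H_z\ge H_z-\delta/4,\qquad\min\tilde H_z\le\min H_z+\delta/4.$$

It follows that

$$\{s:\tilde H_z(s)\le\min\tilde H_z+\delta/2\}\subset T_z.\tag{7.5}$$

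The continuous function $z\mapsto\min_{s\le s_*}\tilde H_z-\min_{s\ge s_*}\tilde H_z$ is negative at $0$ and positive at $z_1$. Fix a zero $z$ of it, and write $g=g_z=e_0+ae_j$. Under $g$, the function $N$ has a global minimizer $h_-$ with $s<s_*$ and another, $h_+$, with $s>s_*$. By (7.4), $a\asymp(j/n)^{1/2}$. Also $N_0\le Cj/n$.

*Step 3: breaking the tie.* By Lemma 6.2 we may fix $\lambda$ so that $P_g[\mathscr E(x)]\ge3/4$ for $x=\lambda j^{1/2}/n$. Let $\tau=\theta n^{-1/2}$, with the constant $\theta$ so large that $\tau a\delta'>3x$, and put

$$f_\pm=g\pm\tau e_j .$$

For large $n$ we have $e_0/2\le f_\pm\le3e_0/2$. Both norms of $f_\pm''$ are at most $C(1+j^{5/2}n^{-1/2})$. This gives the assertions about $\mathscr G$ and $\mathscr F_B$.

By Fourier inversion,

$$\sup_h|\nu(K_h*e_j)|\le C\int_{||t|-j|<1}|\nu(e^{it\,\cdot})|\,dt .$$

The right side has mean $O(n^{-1/2})=o(a)$. So by (7.2), for large $n$ there is an event $\mathscr A\subset\mathscr E(x)$ with $P_g[\mathscr A]\ge1/2$ on which

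$$|\langle\hat f_h,e_j\rangle-a\kappa(hj)|\le a\delta'/4\qquad\text{for all }h.$$

Apart from a term free of $h$, $\Delta(h,f_\pm)$ equals $\Delta(h,g)\mp2\tau\langle\hat f_h,e_j\rangle$. Suppose that $\mathscr A$ occurs and that $\rho(h,f_\pm)\le x$. By (5.2),

$$x\ge\Delta(h,f_\pm)-\Delta(h_\pm,f_\pm)\ge\tfrac12D(h)-2x\pm2\tau a\{\kappa(h_\pm j)-\kappa(hj)\}-\tau a\delta'.\tag{7.6}$$

This shows first that $D(h)=O(j^{1/2}/n)=o(j/n)$, so that $s\in T_z$ by (7.5). If $h$ and $h_\pm$ corresponded to opposite sides of $s_*$, then (7.4) and (7.6) would give $3x\ge\tau a\delta'$, which is false. Hence on $\mathscr A$,

$$\rho(h,f_+)\le x\ \Rightarrow\ s>s_*+\delta,\qquad\rho(h,f_-)\le x\ \Rightarrow\ s<s_*-\delta .$$

These implications apply in particular to $\hat h_{f_+}$ and $\hat h_{f_-}$.

Given a selector, consider the event that $\rho(\hat h,f)>x$ and $\ell(\hat h,f)>\log(1+\delta/s_*)$. On $\mathscr A$, it occurs for $f=f_+$ if $1/(\hat hj)\le s_*$, and for $f=f_-$ otherwise. For one of the two signs it therefore has $P_g$-probability at least $1/4$. By (7.1),

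$$E_{f_\pm}(dP_g/dP_{f_\pm})^2=\Big(1+\tau^2\int e_j^2/f_\pm\Big)^n\le\exp(6\pi\theta^2).$$

An application of (7.3) finishes the proof. □

## 8. Proof of Lemma 5.2.

We construct densities at which the curvature of $N$ is proportional to $\eta$, and then move the minimum by a perturbation that cannot be reliably detected. In this section $c,C,C_1,\lambda,\theta$ do not depend on $\eta$. The meaning of "large $n$," and the constants implied by $O(\cdot)$, may depend on $\eta$ and $\theta$.

*Step 1: the densities.* By hypothesis there is $t_0>0$ with $(1-\eta)t_0\psi'(t_0)\le\eta\psi(t_0)$. Let $d$ be the integer part of $\{nk_2^2\|e_0''\|^2/(R\eta)\}^{1/5}$, and let $j_0$ be an even integer nearest to $t_0d$. Let $\Omega$ consist of $d$ even integers in $[2d,4d]$, all different from $j_0$. Define

$$f=e_0+ae_{j_0},\qquad a^2=\frac{(1-\eta)Rj_0}{n\psi(t_0)},$$

$$g=f+\tau\sum_{j\in\Omega}\xi_je_j,\qquad\tau^2=\frac{\theta}{nd^{1/2}},$$

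where $\xi\in\{-1,1\}^\Omega$ and $\theta$ is chosen in Step 3. Since $a+\tau d\to0$, all these functions lie between $e_0/2$ and $3e_0/2$ for large $n$, and so belong to $\mathscr G$.

Both norms of $f''$ are $O(1+aj_0^2)=O(1)$, and $\|(g-f)''\|=O(\tau d^{5/2})=O(n^{-1/20})$. For the supremum norm, put $S(x)=\sum\xi_j\cos jx$. Bernstein's inequality for trigonometric polynomials gives $\|S^{(i)}\|_\infty\le(4d)^i\|S\|_\infty$. Combining this with Hoeffding's inequality on a grid of $O(d)$ points, we find that $\|S\|_\infty\le C(d\log d)^{1/2}$ for all but a fraction $o(1)$ of the vectors $\xi$. For such $\xi$,

$$\|(g-f)''\|_\infty=O\{n^{-1/20}(\log n)^{1/2}\}.$$

Thus $f$, and all but a fraction $o(1)$ of the densities $g$, lie in a fixed class $\mathscr F_B$.

*Step 2: the optimum under $g$.* From now on $N,D,w,h_0,u$ are computed under $g$. They do not depend on $\xi$. By (5.1) and Lemma 6.1,

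$$w(y/d)\to w_\infty(y)\equiv\eta y^5+(1-\eta)\psi(t_0y)/\psi(t_0),$$

together with the first derivative in $y$, uniformly on compact subsets of $(0,\infty)$. The frequencies in $\Omega$ contribute only $O(n\tau^2)=o(1)$.

We have $w_\infty(1)=1$, $yw_\infty'(y)\ge5\eta y^5$ and $w_\infty'(1)\le6\eta$. Since $w$ is nondecreasing, it follows that $h_0d\to1$, and that (6.2) holds with $\gamma=\eta/40$ for large $n$. It also follows from (5.1) that

$$D(h)\le C\eta\,d\,u^2/n\tag{8.1}$$

for $u$ in a neighborhood of $0$ that does not depend on $n$.

By (6.4) we may fix $\lambda\ge1$ so that $P_g[\mathscr E(x)]\ge3/4$ for $x=\lambda/(\eta n)$. On $\mathscr E(x)$, the inequality $\rho(h,g)\le x$ implies $D(h)\le4x$. So (6.3) gives

$$\rho(h,g)\le x\ \Rightarrow\ |u|\le r\equiv C_1/(\eta d^{1/2}).\tag{8.2}$$

*Step 3: the optimum under $f$.* Apart from a term free of $h$, $\Delta(h,f)$ equals $\Delta(h,g)+2Y(h)$, where by (7.2)

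$$Y(h)=\langle\hat f_h,g-f\rangle=\tau^2\sum_{j\in\Omega}\int\kappa(ht)\,\mu_j(dt)+\nu\{K_h*(g-f)\}.$$

For $|u|\le3r$ and large $n$, the arguments $h|t|$ in these integrals lie in $[1,5]$, where $\kappa'\le-c$. The first term of $Y$ therefore has $u$-derivative at most $-c\theta d^{1/2}/n$.

The second term has $u$-derivative $-\nu\{L_h*(g-f)\}$, where $L=(xK)'$ and $L_h(x)=h^{-1}L(x/h)$. Under $P_g$ its standard deviation is at most

$$n^{-1/2}\|L\|_1\tau d^{1/2}=O(d^{1/4}/n).$$

Hence the oscillation of the second term over $|u|\le3r$ is $o_p(rd^{1/2}/n)$, uniformly in $\xi$.

Put $h_1=h_0e^{3r}$. By (5.2) and (8.1), there is an event $\mathscr A_\xi\subset\mathscr E(x)$ with $P_g[\mathscr A_\xi]\ge2/3$ on which, for all $|u|\le2r$,

$$\Delta(h,f)-\Delta(h_1,f)\ge-2x-\tfrac32D(h_1)+\frac{c\theta rd^{1/2}}n\ge\frac{cC_1\theta-C}{\eta n}.$$

Choose $\theta$ so that the right side exceeds $x$. Then on $\mathscr A_\xi$,

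$$\rho(h,f)\le x\ \Rightarrow\ |u|>2r.\tag{8.3}$$

*Step 4: testing.* For a density $p$, let $\mathscr B_p$ be the event that $\rho(\hat h,p)>x$ and $\ell(\hat h,p)>r/2$. By (8.2) and (8.3), on $\mathscr A_\xi$ the event $\mathscr B_g$ occurs if $|\log(\hat h/h_0)|>3r/2$, and $\mathscr B_f$ occurs otherwise. With $Q=2^{-d}\sum_\xi P_g$, we conclude that

$$2^{-d}\sum_\xi P_g[\mathscr B_g]\ge\tfrac13\qquad\text{or}\qquad Q[\mathscr B_f]\ge\tfrac13 .$$

In the first case, for large $n$ some $g\in\mathscr F_B$ has $P_g[\mathscr B_g]\ge1/4$.

In the second case, let $\Gamma$ be the matrix $(\int e_je_k/f)_{j,k\in\Omega}$. By (7.1) its eigenvalues lie in $[0,6\pi]$. For independent uniform sign vectors $\xi$ and $\xi'$,

$$E_f(dQ/dP_f)^2=E(1+\tau^2\xi^{T}\Gamma\xi')^n\le E\exp\big(\tfrac12n^2\tau^4|\Gamma\xi'|^2\big)\le\exp(18\pi^2\theta^2).$$

So (7.3) gives $P_f[\mathscr B_f]\ge\frac19\exp(-18\pi^2\theta^2)$. Since $x\ge1/(\eta n)$ and $r\asymp n^{-1/10}$, the lemma follows. □

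## APPENDIX

### Proofs of the lemmas in Section 6 and of Proposition 2.2.

PROOF OF LEMMA 6.1. Finite variance makes $\kappa$ twice continuously differentiable. As $t\to0$ we have $\kappa''(t)\to-k_2$, $\kappa'(t)\sim-k_2t$ and $1-\kappa(t)\sim k_2t^2/2$. This gives all the assertions for small $t$. Away from zero, $1-\kappa$ is bounded below because $K$ is a density.

The function $L=(xK)'$ belongs to $L^1\cap L^2$. Hence $xK(x)$ has limits at $0\pm$ and at $\pm\infty$, and these vanish because $K$ is integrable. So $-t\kappa'(t)$ is the Fourier transform of $L$, and is bounded and square integrable. The Cauchy–Schwarz inequality gives $\int_1^\infty|\kappa'|<\infty$, and (6.1) follows.

If $K$ is $1$-convex, then $\psi=-2t^2(1-\kappa)\kappa'$ is nondecreasing and positive near zero. It is therefore positive on $(0,\infty)$. □

PROOF OF PROPOSITION 2.2. (i) The function $b$ increases to $1$, so $\kappa\ge0$. For $t\ge1$ we have $b'(t)\ge\psi(1)t^{-2}$, and so $2\kappa(t)\ge1-b(t)\ge\psi(1)/t$. The integral of $K$ against the $N(0,\varepsilon^2)$ density equals $(2\pi)^{-1}\int\kappa(t)e^{-\varepsilon^2t^2/2}\,dt$. This tends to infinity as $\varepsilon\to0$, which proves (i).

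(ii) The kernel is the mixture of $N(0,2U)$ densities, where $U$ has the gamma distribution with shape $\alpha/2$. For each component, the $L^1$ norms of the density and of $x$ times its derivative are constant, while the $L^2$ norms are proportional to $U^{-1/4}$. Since $EU^{-1/4}<\infty$ for $\alpha>1/2$, the standing assumptions hold. Finally,

$$t^{1+\alpha}b'(t)=2\alpha\{1-\kappa(t)\}\{t^2/(1+t^2)\}^{1+\alpha/2}$$

is increasing. □

Lemmas 6.2 and 6.3 rest on one oscillation bound. For a symmetric function $G$, let

$$W(G)=\frac1{n(n-1)}\sum_{i\ne j}\big\{G(X_i-X_j)-G*f(X_i)-G*f(X_j)+\langle G*f,f\rangle\big\}.$$

This is a degenerate $U$-statistic. With $\nu$ as in Section 7,

$$E\nu(\varphi)^2\le\sigma\|\varphi\|^2,\qquad EW(G)^2\le4\sigma\|G\|^2/n.\tag{A.1}$$

Put $J=(1-n^{-1})K*K$, and let a subscript $h$ denote rescaling as for $K_h$. Hoeffding's decomposition gives

$$\begin{aligned}\Delta(h,f)-N(h)&=-n^{-1}\|K_h*f\|^2+2\nu\{(J_h-K_h)*f\}+W(J_h),\\ CV(h)+\|f\|^2-N(h)&=-n^{-1}\|K_h*f\|^2+2\nu\{(J_h-2K_h)*f\}+W(J_h-2K_h).\end{aligned}\tag{A.2}$$

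Let $Z(h)$ denote either of these two processes. Define

$$q(t)=\Big(\int_0^{|t|}|\kappa'|\Big)^2,\qquad V(h)=\int q(ht)\,\mu(dt)-\frac R{nh}.$$

The function $V$ is continuous and strictly increasing on $(0,\infty]$, and $|V|\le CN$ by (6.1). If $K$ is $1$-convex, then $q=b$ and

$$hV'(h)=\frac R{nh}\{w(h)+1\}.\tag{A.3}$$

LEMMA A.1. *For $0<h<h'\le\infty$, the oscillation of $Z$ over $[h,h']$ has second moment at most $C\sigma\{V(h')-V(h)\}$. If $K$ is $1$-convex, this bound may be multiplied by $\min\{1,\log(h'/h)\}$.*

PROOF. By continuity we may assume $h'<\infty$. Put $v=V(h')-V(h)$. Away from the origin,

$$K_h-K_{h'}=\int_h^{h'}L_y\,\frac{dy}y ,$$

and

$$\int_h^{h'}\|L_y\|\,\frac{dy}y=2\|L\|(h^{-1/2}-h'^{-1/2})\le C(nv)^{1/2}.\tag{A.4}$$

The same representation and bound hold for $K*K$, with $2K*L$ in place of $L$. By (A.1) and Minkowski's inequality, the oscillations of the $W$ terms in (A.2) have second moment at most $C\sigma v$.

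Next let $\varphi=(K_h-K_{h'})*f$. Since $\{\kappa(ht)-\kappa(h't)\}^2\le q(h't)-q(ht)$, we have $\|\varphi\|^2\le v$. By (A.4),

$$\|\varphi\|_\infty^2\le\|K_h-K_{h'}\|^2\|f\|^2\le Cnv\|f\|_\infty .$$

Replacing $K$ by $K*K$ convolves $\varphi$ with $K_h+K_{h'}$, which at most doubles both norms. In either case,

$$E\nu(\varphi)^4\le3n^{-2}\{E\varphi(X_1)^2\}^2+4n^{-3}\|\varphi\|_\infty^2E\varphi(X_1)^2\le C\sigma^2v^2 .$$

This bound applies to every subinterval. Divide $[h,h']$ into $2^i$ pieces with equal increments of $V$. The largest increment of a $\nu$ term over these pieces has $L^4(P_f)$ norm at most $C2^{i/4}(\sigma v2^{-i})^{1/2}$. The paths are continuous, so summing over $i\ge0$ bounds the $L^4(P_f)$ norm of the oscillation by $C(\sigma v)^{1/2}$.

The nonrandom term in (A.2) has oscillation at most $2n^{-1}\|f\|v^{1/2}\le2(\sigma v)^{1/2}$. This proves the first assertion.

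Now let $K$ be $1$-convex. By Lemma 6.1, $\{t\kappa'(t)\}^2\le Ctb'(t)$, and so $\|L_y*f\|^2\le Cy\beta'(y)$. Differentiating (A.2) and using (A.1),

$$E\{yZ'(y)\}^2\le C\sigma\{\|L_y*f\|^2+(ny)^{-1}\}\le C\sigma\,yV'(y).$$

By the Cauchy–Schwarz inequality, the squared oscillation is at most $\log(h'/h)\int_h^{h'}\{yZ'(y)\}^2\,dy/y$. Its mean is therefore at most $C\sigma v\log(h'/h)$. □

PROOF OF LEMMA 6.2. If $\mathscr E(x)$ fails, then $|Z(h)-Z(h_0)|>\frac12D(h)+x$ for some $h$ and one of the two processes. Let $i\ge0$ be the least integer with $D(h)\le2^ix$. Then $|Z(h)-Z(h_0)|>2^{i-2}x$. By Chebyshev's inequality,

$$1-P_f[\mathscr E(x)]\le\frac{32}{x^2}\sum_{i\ge0}4^{-i}\,\Theta(2^ix),\qquad\Theta(y)\equiv\max_ZE\sup_{D(h)\le y}|Z(h)-Z(h_0)|^2.\tag{A.5}$$

Since $|V|\le CN$, the set $\{D\le y\}$ lies in an interval over which $V$ increases by at most $C(N_0+y)$. Lemma A.1 gives $\Theta(y)\le C\sigma(N_0+y)$, and the first assertion follows from (A.5).

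The second assertion follows from (A.1), (A.2) and the bound $\|(J_h-K_h)*f\|\le\beta(h)^{1/2}+\|f\|/n$. □

PROOF OF LEMMA 6.3. The function $w$ is nonnegative and nondecreasing, with $w(h_0)=1$. Hence $D$ is monotone on each side of $h_0$. By (5.1) and (A.3),

$$\frac{dN}{dV}=\frac{w-1}{w+1}.$$

Fix $h$, and put $m=\min(1,|u|)$. Consider the part of the segment from $0$ to $u$ that lies at distance at least $m/2$ from $0$. On this part, (6.2) gives $|dN/dV|\ge\gamma m/6$.

Moving a point a distance $m/2$ away from $0$ reduces $dV/du$ by a factor of at most $2$. To the right of $0$ this holds because $w$ is nondecreasing and $e^{1/2}<2$. To the left it holds because $1/h$ increases and $1\le w+1\le2$. So the part considered carries at least a third of $|V(h)-V(h_0)|$, and

$$D(h)\ge\frac{\gamma m}{18}\,|V(h)-V(h_0)|.\tag{A.6}$$

Inequality (6.3) follows, because

$$|V(h)-V(h_0)|\ge\frac Rn\Big|\frac1h-\frac1{h_0}\Big|\ge\frac{Rm}{2n\min(h,h_0)}.$$

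The set $\{D\le y\}$ is an interval containing $h_0$. Apply the second assertion of Lemma A.1 to its two halves, and use (A.6) at the endpoints. This gives $\Theta(y)\le C\sigma y/\gamma$, and (A.5) yields (6.4). □

PROOF OF LEMMA 6.4. Here constants may depend on $B$. We have

$$\int t^4\,\mu(dt)\le B^2,\qquad\mu(\mathbb R)\ge B^{-2},\qquad\mu(dt)\le dt/(2\pi).$$

Fourier inversion and the Cauchy–Schwarz inequality bound $\|f\|_\infty$. The same three facts show that a fixed set $I=\{t:T^{-1}\le|t|\le T\}$ has $\mu(I)\ge1/(2B^2)$. By (6.1),

$$c\min(1,h^4)\le\beta(h)\le Ch^4 .$$

This gives $N_0\asymp n^{-4/5}$, and shows that $N(h)\le2N_0$ forces $h\asymp n^{-1/5}$.

If $K$ is $1$-convex, the integrand in (5.1) is nondecreasing in $h$ for each $t$. Keep only $t\in I$, and use $\psi'(t)\sim5k_2^2t^4$. We obtain

$$w(h')-w(h)\ge cn(h'^5-h^5)$$

whenever $h<h'$ and $h'$ is below a fixed positive number. Since $h_0\asymp n^{-1/5}$ and $w(h_0)=1$, this proves (6.2) for $|u|\le1$. Monotonicity of $w$ extends it to all $u$. □
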